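# How to Time a Hill Plot: A Short Proof of the Occupation Time Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees, de Haan and Resnick compared the Hill plot with its logarithmically scaled version through the time each spends in a shrinking neighborhood of the extreme value index. Their limit theorem concerns iid data under a second order condition, with an eventually monotone rate function when the second order parameter is zero. They derived it from a strong approximation of the Hill process. We give a short proof under the same hypotheses, based on Rényi's representation, the central limit theorem and two elementary inequalities for sample means. No strong approximation or functional limit theorem is used.

*Key words and phrases.* Hill estimator, altHill plot, occupation time, second order regular variation.

## 1. Introduction

Anyone fitting a heavy tailed model must decide how many of the largest observations to trust, and the decision is often made by looking at a plot. Let $X_1,\dots,X_n$ be nonnegative iid random variables whose tail $1-F$ is regularly varying with index $-1/\gamma<0$. Write $X_{(1)}\ge\dots\ge X_{(n)}$ for the order statistics. Hill (1975) proposed estimating $\gamma$ by

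$$H_{i,n}:=\frac1i\sum_{j=1}^i\log\frac{X_{(j)}}{X_{(i+1)}},\qquad 1\le i<n .$$

The Hill plot displays these estimates against $i$. The altHill plot of Resnick and Stărică (1997) displays them against $\log i/\log n$.

Drees, de Haan and Resnick (1998), hereafter DHR, judge a plot by the fraction of its length that lies close to $\gamma$:

$$\mathrm{PERHILL}(\epsilon,n,l):=\frac1l\sum_{i=1}^l1_{\{|H_{i,n}-\gamma|\le\epsilon\}},$$

$$\mathrm{PERALT}(\epsilon,n,u):=\frac1u\int_0^u1_{\{|H_{\lceil n^\theta\rceil,n}-\gamma|\le\epsilon\}}\,d\theta .$$

Their main result, Theorem 2, determines the limit behavior of both quantities. We know of no proof other than theirs. Following Kaufmann and Reiss (1998), it first couples the Hill process with a Brownian motion, using a weighted uniform form of the second order condition, the law of the iterated logarithm and the Komlós–Major–Tusnády theorem. It then derives weighted approximations in continuous time and treats four ranges of the index $i$ separately.

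The difficulty lies at the two ends of the plot. If $k$ is the optimal order of the number of order statistics, the logarithmic scale gives unbounded total weight both to $i\ll k$ and to $i\gg k$. A functional central limit theorem on compact time intervals controls neither range.

Our proof does not approximate paths. The moments of an occupation time over a compact interval depend only on finite dimensional distributions. For the two ends it is enough to bound the probability of a visit at one index at a time. Outside an event of vanishing probability, a visit at a small index forces a gamma variable to be unusually close to its mean, and a visit at a large index forces it to be unusually far away. Both probabilities are easy to estimate.

Several ingredients are borrowed.

- Splitting $H_{i,n}$ into an exponential mean and a remainder is classical. See Mason (1982), Kaufmann and Reiss (1998) and DHR.
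- Conditioning on the threshold to obtain an iid sum is also standard. See Segers (2001), Boucheron and Thomas (2015) and Kevei, Oluoch and Viharos (2020).
- Convergence of integral functionals from finite dimensional convergence is studied by Cremers and Kadelka (1986). Lemma 1 is an easy result of that type, proved by the method of moments.
- The measure argument for (3.4) is the usual one behind uniform convergence theorems; see Bingham, Goldie and Teugels (1987).

What we add is the reduction of the whole theorem to the central limit theorem and the single bound (3.6), together with a direct proof of that bound.

## 2. Results

Put $U(t):=F^{\leftarrow}(1-1/t)$. The second order condition is

$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0. \tag{2.1}$$

Here $\rho\le0$, the right side means $\log x$ if $\rho=0$, the function $A$ eventually has a constant sign $\sigma\in\{-1,1\}$, and $|A|$ is regularly varying with index $\rho$. As in DHR, we also assume:

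$$\text{if }\rho=0,\text{ then }|A|\text{ is eventually nonincreasing.} \tag{2.2}$$

Let $k_n$ and $l_n$ be integers such that

$$k_n\to\infty,\qquad l_n/k_n\to\infty,\qquad l_n/n\to0,\qquad k_n^{1/2}|A(n/k_n)|\to1, \tag{2.3}$$

and put $u_n:=\log(l_n+1)/\log n$.

Under (2.3) only the $l_n+2$ largest observations matter, and they exceed 1 with probability tending to one. In Proposition 1 and Theorem 1 we may therefore replace $X_j$ by $\max(X_j,1)$, which makes all logarithms finite.

Throughout, $W$ is a standard Brownian motion, $\xi_1,\xi_2,\dots$ are iid standard exponential variables, and $\bar\xi_i:=(\xi_1+\dots+\xi_i)/i$. The following proposition contains all that we need to know about the Hill estimator.

**Proposition 1.** *Assume (2.1)–(2.3). For each $n$ there is a version of $(H_{i,n})_{1\le i<n}$ of the form*

$$H_{i,n}=\gamma\bar\xi_i+\sigma B_{i,n}R_{i,n}, \tag{2.4}$$

*where*

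*(i) $B_{i,n}$ is positive and nondecreasing in $i$, and $k_n^{1/2}B_{\lceil k_nt\rceil,n}\xrightarrow{P}t^{-\rho}$ for each $t>0$;*

*(ii) with probability tending to one, $|R_{i,n}|\le6(1+\bar\xi_i)$ for all $i\le l_n$;*

*(iii) $\max_{j_n\le i\le l_n}|R_{i,n}-1/(1-\rho)|\xrightarrow{P}0$ whenever $l_n\ge j_n\to\infty$.*

The main theorem is as follows.

**Theorem 1.** *Assume (2.1)–(2.3), let $\epsilon>0$, and put*

$$I(t):=1_{\{|\gamma W(t)/t+t^{-\rho}/(1-\rho)|\le\epsilon\}},\qquad t>0.$$

*(a) If $\rho<0$, or if $\rho=0$ and $\epsilon<1$, then jointly*

$$\frac{l_n}{k_n}\,\mathrm{PERHILL}(k_n^{-1/2}\epsilon,n,l_n)\xrightarrow{d}\int_0^\infty I(t)\,dt, \tag{2.5}$$

$$\log(l_n+1)\,\mathrm{PERALT}(k_n^{-1/2}\epsilon,n,u_n)\xrightarrow{d}\int_0^\infty I(t)\,\frac{dt}t. \tag{2.6}$$

*Both limits have finite expectation, and in particular are finite almost surely.*

*(b) If $\rho=0$ and $\epsilon\ge1$, the left sides of (2.5) and (2.6) tend to infinity in probability.*

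DISCUSSION:

(1) Theorem 1 contains all assertions of Theorem 2 of DHR, under the same hypotheses. Joint convergence, finiteness of the means and the boundary case $\rho=0$, $\epsilon=1$ are not part of their statement.

(2) We neither use nor reprove their strong approximation (their Theorem 1 and Corollary 1), which gives pathwise information that occupation times do not require.

The Pareto distribution does not satisfy (2.1), and DHR treat it in their Theorem 3. That result follows from the same two inequalities as Theorem 1. The limit in (2.8) is of the kind found by Hjort and Fenstad (1992) for the number of times an estimator misses its target.

**Theorem 2.** *Let $F$ be Pareto and $\epsilon>0$. In place of (2.3) assume $n>l_n\ge k_n\to\infty$, and define $u_n$ as before. Then*

$$\log(l_n+1)\big(1-\mathrm{PERALT}(k_n^{-1/2}\epsilon,n,u_n)\big)=\log k_n+O_P(1). \tag{2.7}$$

*If also $l_n/k_n\to c\in[1,\infty]$, then*

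$$\frac{l_n}{k_n}\big(1-\mathrm{PERHILL}(k_n^{-1/2}\epsilon,n,l_n)\big)\xrightarrow{d}\int_0^c1_{\{|\gamma W(t)/t|>\epsilon\}}\,dt, \tag{2.8}$$

*and the limit is finite almost surely.*

## 3. Proofs

We write $k=k_n$ and $l=l_n$. Constants $C$ may change from line to line but do not depend on $n$, $i$ or $t$. We quote two classical facts.

- (Rényi, 1953.) The variables $\sum_{r=j}^n\xi_r/r$, $1\le j\le n$, are jointly distributed as the decreasing order statistics of $n$ iid standard exponential variables.
- (Bingham et al., 1987, Theorem 1.5.3.) A positive regularly varying function of negative index is asymptotically equivalent to a nonincreasing function.

We also use two elementary inequalities, valid for $x>0$. If $\bar\zeta_i$ is the mean of $i$ iid variables with expectation $m$ and fourth central moment $m_4$, then $E(\bar\zeta_i-m)^4\le3m_4/i^2$, so

$$P\{|\bar\zeta_i-m|\ge x\}\le\frac{3m_4}{i^2x^4}. \tag{3.1}$$

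For $i\ge2$, the gamma density of $i\bar\xi_i$ is largest at $i-1$. By Stirling's inequality its value there is at most $(2\pi(i-1))^{-1/2}\le i^{-1/2}$, so

$$P\{|\bar\xi_i-1|\le x\}\le2x\sqrt i. \tag{3.2}$$

**Proof of Proposition 1.** Conditions (2.1) and (2.3) are unchanged if $A$ is replaced by an asymptotically equivalent function. By (2.2) and the second fact above, we may thus assume that $A$ has sign $\sigma$ everywhere and that $a(y):=|A(e^y)|$ is nonincreasing. Put

$$g(y):=\sigma\big(\log U(e^y)-\gamma y\big),\qquad v(y,x):=\frac{g(y+x)-g(y)}{a(y)}.$$

Then (2.1) says that $v(y,x)\to h(x):=\int_0^xe^{\rho s}\,ds$ as $y\to\infty$.

Let $Y_j:=\sum_{r=j}^n\xi_r/r$ and take $X_{(j)}=U(e^{Y_j})$. Since $\sum_{j\le i}(Y_j-Y_{i+1})=i\bar\xi_i$, identity (2.4) holds with

$$B_{i,n}:=a(Y_{i+1}),\qquad R_{i,n}:=\frac1i\sum_{j=1}^iv(Y_{i+1},Y_j-Y_{i+1}).$$

(i) Monotonicity in $i$ is clear. The variable $Y_{i+1}$ has variance at most $1/i$, and its mean is within $1/i$ of $\log(n/i)$. Hence

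$$Y_{\lceil kt\rceil+1}-\log(n/k)\xrightarrow{P}-\log t,\qquad Y_{l+1}\xrightarrow{P}\infty. \tag{3.3}$$

As $|A|$ is monotone and regularly varying, $B_{\lceil kt\rceil,n}/|A(n/k)|\xrightarrow{P}t^{-\rho}$. Now use (2.3).

(ii) We claim that for some $y_0$,

$$|v(y,x)|\le6(1+x),\qquad y\ge y_0,\ x\ge0. \tag{3.4}$$

Since $0\le h\le2$ on $[0,2]$, the Lebesgue measure of $D_y:=\{z\in[0,2]:|v(y,z)|>3\}$ tends to zero as $y\to\infty$. Choose $y_0$ so that it is less than $1/2$ for all $y\ge y_0$. For such $y$ and $x\in[0,1]$, there is then a $z\in[1,2]$ with $z\notin D_y$ and $z-x\notin D_{y+x}$. Comparing $g(y)$ and $g(y+x)$ with $g(y+z)$ gives

$$|g(y+x)-g(y)|\le3a(y)+3a(y+x)\le6a(y).$$

For general $x$, cut $[y,y+x]$ into $\lceil x\rceil$ pieces of length at most one and use the monotonicity of $a$. This proves (3.4). The bound in (ii) follows on the event $\{Y_{l+1}\ge y_0\}$, whose probability tends to one by (3.3).

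(iii) The differences $Y_j-Y_{i+1}=\sum_{r=j}^i\xi_r/r$, $j\le i$, are independent of $Y_{i+1}$ and are distributed as an ordered exponential sample of size $i$. So, given $Y_{i+1}=y$, the variable $R_{i,n}$ is distributed as the mean of $i$ iid copies of $v(y,\xi_1)$.

By (3.4), these copies have fourth moments bounded uniformly in $y\ge y_0$. By (3.4) and dominated convergence, $Ev(y,\xi_1)\to Eh(\xi_1)=1/(1-\rho)$. Given $\delta>0$, choose $y_1\ge y_0$ so that $Ev(y,\xi_1)$ is within $\delta$ of this limit for all $y\ge y_1$. Applying (3.1) conditionally on $Y_{i+1}$ and summing over $i$, we get

$$P\Big\{\max_{j_n\le i\le l}\Big|R_{i,n}-\frac1{1-\rho}\Big|>2\delta\Big\}\le P\{Y_{l+1}<y_1\}+\frac C{\delta^4}\sum_{i\ge j_n}\frac1{i^2}\longrightarrow0. \qquad\square$$

**Lemma 1.** *Let $I_n$ and $I$ be jointly measurable $\{0,1\}$-valued processes on $(0,\infty)$, with $I_n\to I$ in finite dimensional distributions. Let $\mu$ be a Borel measure that is finite on compact subsets of $(0,\infty)$, and put $T_n:=\int I_n\,d\mu$ and $T:=\int I\,d\mu$.*

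*(a) Suppose that $E[I_n(t)1_{G_n}]\le\phi(t)$ for all $t$ and all $n\ge n_0$, where $P(G_n)\to1$ and $\int\phi\,d\mu<\infty$. Then $ET<\infty$ and $T_n\xrightarrow{d}T$.*

*(b) If $T=\infty$ almost surely, then $T_n\xrightarrow{P}\infty$.*

**Proof.** Let $T_n^{(r)}$ and $T^{(r)}$ be the integrals over $K_r:=[1/r,r]$. They are bounded by $\mu(K_r)$. By bounded convergence, for every $p\in\mathbb N$,

$$E\big(T_n^{(r)}\big)^p=\int_{K_r^p}E[I_n(t_1)\cdots I_n(t_p)]\,\mu(dt_1)\cdots\mu(dt_p)\longrightarrow E\big(T^{(r)}\big)^p.$$

Hence $T_n^{(r)}\xrightarrow{d}T^{(r)}$. Since $T_n\ge T_n^{(r)}$ and $T^{(r)}\uparrow T$, part (b) follows.

In case (a), letting $n\to\infty$ gives $EI(t)\le\phi(t)$, so $ET<\infty$. Moreover, for $\lambda>0$,

$$0\le Ee^{-\lambda T_n^{(r)}}-Ee^{-\lambda T_n}\le P(G_n^c)+\lambda\int_{K_r^c}\phi\,d\mu .$$

Let $n\to\infty$ and then $r\to\infty$ to obtain $Ee^{-\lambda T_n}\to Ee^{-\lambda T}$. $\square$

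**Proof of Theorem 1.** Write $i=\lceil kt\rceil$. For $1/k<t\le l/k$ put

$$I_n(t):=1_{\{\sqrt k\,|H_{i,n}-\gamma|\le\epsilon\}},$$

and put $I_n(t):=0$ for all other $t$. The left side of (2.5) is within $1/k$ of $\int I_n(t)\,dt$. The substitution $t=n^\theta/k$ shows that the left side of (2.6) is within $\log(1+1/l)$ of $\int I_n(t)\,dt/t$. It therefore suffices to apply Lemma 1 to $I_n$.

By (2.4),

$$\sigma\sqrt k\,(H_{i,n}-\gamma)=\sigma\gamma\sqrt k\,(\bar\xi_i-1)+\sqrt k\,B_{i,n}R_{i,n}. \tag{3.5}$$

By the central limit theorem, applied to disjoint blocks of the $\xi_r$, the first term on the right converges in finite dimensional distributions to $\gamma W(t)/t$. By (i) and (iii), the second converges in probability to $t^{-\rho}/(1-\rho)$. The limit has a continuous law for each $t$, so $I_n\to I$ in finite dimensional distributions.

(a) In this case there are an integer $M\ge1$ and an $\eta>0$ with $M^{-\rho}/(1-\rho)>\epsilon+\eta$. Let $G_n$ be the event on which the bounds in (ii) hold and

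$$\sqrt k\,B_{k,n}\le2,\qquad \sqrt k\,B_{Mk,n}\min_{Mk\le j\le l}R_{j,n}\ge\epsilon+\eta .$$

By Proposition 1, $P(G_n)\to1$. We show that, once $\gamma\sqrt k\ge24$ and $l\ge Mk$,

$$E[I_n(t)1_{G_n}]\le C\min(t^{1/2},t^{-2}),\qquad t>0. \tag{3.6}$$

For $1<t<M$ this holds as soon as $C\ge M^2$, so only the two ends need attention.

Let $1/k<t\le1$, so that $2\le i\le k$ and $i\le2kt$. If $G_n$ occurs and $I_n(t)=1$, then (3.5) and the monotonicity of $B_{i,n}$ give

$$\gamma\sqrt k\,|\bar\xi_i-1|\le\epsilon+12(1+\bar\xi_i)\le\epsilon+24+\tfrac12\gamma\sqrt k\,|\bar\xi_i-1| .$$

Thus $\gamma\sqrt k\,|\bar\xi_i-1|\le2\epsilon+48$. By (3.2), this has probability at most $C\sqrt{i/k}\le Ct^{1/2}$.

Let $M\le t\le l/k$. On $G_n$ the last term of (3.5) is at least $\epsilon+\eta$, again by monotonicity. So $I_n(t)=1$ forces $\gamma\sqrt k\,|\bar\xi_i-1|\ge\eta$. By (3.1), this has probability at most $Ck^2/i^2\le Ct^{-2}$. This proves (3.6).

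The right side of (3.6) is integrable for $\mu(dt)=(\lambda_1+\lambda_2/t)\,dt$, for any $\lambda_1,\lambda_2\ge0$. Lemma 1(a) now gives finiteness of both means and convergence of the joint Laplace transform. This is assertion (a).

(b) By Lemma 1(b), it suffices to show that $\int_1^\infty I(t)\,dt/t=\infty$ almost surely, since then also $\int_1^\infty I(t)\,dt=\infty$. Recall that $W(t)/t\to0$ almost surely. If $\epsilon>1$, then $I(t)=1$ for all large $t$, and we are done.

If $\epsilon=1$, then $I(t)=1_{\{W(t)\le0\}}$ for all large $t$. The Ornstein–Uhlenbeck process $e^{-s/2}W(e^s)$ is stationary and ergodic, so almost surely

$$\int_1^{e^S}1_{\{W(t)\le0\}}\frac{dt}t=\int_0^S1_{\{e^{-s/2}W(e^s)\le0\}}\,ds\sim\frac S2\longrightarrow\infty\qquad(S\to\infty). \qquad\square$$

**Proof of Theorem 2.** Now $\log U(e^y)-\gamma y$ is constant, so Rényi's representation gives $H_{i,n}=\gamma\bar\xi_i$ for all $i<n$. Put

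$$J_n(t):=1_{\{\gamma\sqrt k\,|\bar\xi_{\lceil kt\rceil}-1|>\epsilon\}},\qquad t>0.$$

By (3.1), $EJ_n(t)\le\phi(t):=C\min(1,t^{-2})$. By (3.2), $E(1-J_n(t))\le Ct^{1/2}$ for $t>1/k$. The left side of (2.7) equals

$$\log k-\int_{1/k}^1(1-J_n(t))\frac{dt}t+\int_1^{l/k}J_n(t)\frac{dt}t+O(1/l),$$

whatever value is assigned to $H_{n,n}$ in case $l=n-1$. Both integrals have bounded expectation, which proves (2.7).

The left side of (2.8) is $\int_0^{l/k}J_n(t)\,dt$. Its $L^1$ distance from $\int_0^cJ_n(t)\,dt$ is at most $|\int_{l/k}^c\phi(t)\,dt|\to0$. The central limit theorem and Lemma 1(a), with $\mu$ equal to Lebesgue measure on $(0,c)$, complete the proof. $\square$

## 4. Concluding Remark

The scale of the horizontal axis enters the proof of Theorem 1 only through $\mu$. In case (a), the bound (3.6) and Lemma 1 give

$$\int_0^\infty I_n(t)\,t^{\kappa-1}dt\xrightarrow{d}\int_0^\infty I(t)\,t^{\kappa-1}dt,\qquad -\tfrac12<\kappa<2 .$$

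The altHill and Hill plots are the cases $\kappa=0$ and $\kappa=1$, so the power scales between them need no further argument. Independence of the observations is used throughout, by way of Rényi's representation, and we make no claim about dependent data.
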